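\documentclass[conference,onecolumn,letterpaper,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\En}{\operatorname{En}}

\begin{document}
\title{Nearly Tight Bounds on the Aperture of\\ Linear Network Codes over Line Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coding costs of chunked codes (CC) and overlapped chunked codes (OCC) are governed by the aperture, the length of the interval on which each global encoding vector is supported. We study the smallest aperture with which any linear code without feedback attains overhead $\lambda$ and packet error rate $\lambda$ under every schedule of a line network of length $l\geq 2$, for small $\lambda$ and long messages. We prove that it is $(l/\lambda)\min\{l,1/\lambda\}$ up to a factor $O(\ln^{3/2}(1/\lambda))$. For every fixed $l$, its exact order is $\lambda^{-1}\ln^{3/2}(1/\lambda)$, attained by a binary OCC whose chunks widen at each hop. In contrast, every code that recodes only within chunks needs an aperture of order $l/\lambda^2$, however the chunks overlap. For $l\geq 1/\lambda$, CC are optimal among all linear codes up to a constant factor.
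\end{abstract}

\section{Introduction}
Packet networks lose, delay and reorder packets in ways that are hard to model, so one would like a network code that works under every transmission schedule. Dense random linear codes have this property, but each of their packets involves the whole message. The standard remedy is to confine each packet to a short interval of the message. The length $\alpha$ of this interval, called the \emph{aperture}, bounds the number of coefficients in a header. It also allows decoding by banded elimination with $O(\alpha)$ packet operations per message packet.

\emph{Chunked codes} (CC) use disjoint intervals \cite{MHL}. \emph{Overlapped chunked codes} (OCC) let the chunks share packets, so that a surplus in one chunk can make up for a shortage in another \cite{HB10,SZK}. Heidarzadeh and Banihashemi \cite{HB11,HBJ} studied both families for $k$ message packets, a line of $l$ links, and schedules of capacity $(1+\lambda)k$. They showed that an aperture of order $(l/\lambda)^3\ln(l/(\lambda\epsilon))$ gives CC a packet error rate of $\epsilon$. For OCC with apertures of at least this order they obtained smaller error bounds, assuming an extension of a conjecture in \cite{SB} on the rank of banded matrices.

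These are sufficient conditions. They leave open how small the aperture can be, and how much of it overlap can save. An answer has to account for all recoding rules. In CC, OCC and their descendants, an interior node combines only packets of the same chunk.\footnote{This includes the codes of \cite{LSS,EC} and the batched codes of \cite{BATS}. Converse results for batched codes over memoryless line networks are given in \cite{YW}.} Band codes \cite{Band} and perpetual codes \cite{Perp} also combine packets from different intervals. To our knowledge, no guarantee under arbitrary schedules has been proved for such recoding, and no converse covers it.

This paper makes the following contributions. The lower bounds concern linear codes without feedback whose packet error rate is at most $\lambda$ under every schedule of capacity $(1+\lambda)k$, for $l\geq2$, small $\lambda$ and large $k$.

\begin{itemize}
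\item We show that binary CC reach packet error rate $\epsilon$ under every such schedule with aperture $O((l+\ln(1/\epsilon))/\lambda^2)$. Every code that recodes only within chunks needs $\Omega(l/\lambda^2)$, for any overlap pattern, precode and chunk selection rule.

\item We break this barrier with an OCC whose interior nodes combine packets of neighbouring chunks, so that the chunks widen at each hop. Its aperture is $O((l^2\ln^{3/2}(l/\lambda)+l\ln(1/\epsilon))/\lambda)$. It is binary and uses no precode.\footnote{Combining packets with nearby windows, at the price of a wider window, was proposed for perpetual codes in \cite{Perp}. Our contribution is a version of this rule with a proved and nearly optimal guarantee.}

\item We prove that every linear code needs aperture $\Omega((l/\lambda)\min\{l,1/\lambda\})$. Thus the quadratic dependence on $l$ above is unavoidable for $l\leq1/\lambda$. For $l\geq1/\lambda$, no linear code improves on CC by more than a constant factor.

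\item We prove that every linear code also needs aperture $\Omega((l/\lambda)\ln^{3/2}(1/\lambda))$. For every fixed $l$, the widening OCC is therefore order-optimal, including the exponent $3/2$.
\end{itemize}

None of the proofs uses the rank conjecture. The exponent $3/2$ comes from the planar matching theorems of Leighton and Shor \cite{LS} and Shor \cite{Shor}.

\section{Model and Problem Statement}
A line network has a \emph{source} $v_0$, \emph{interior} nodes $v_1,\dots,v_{l-1}$ and a \emph{sink} $v_l$, where $l\geq2$. Link $j$ goes from $v_{j-1}$ to $v_j$. As in \cite{MHL,HBJ}, erasures and delays are arbitrary. A \emph{schedule} lists finitely many transmission times on each link, says which transmissions are erased, and gives the arrival times of the others. It does not depend on the randomness of the code. Its \emph{capacity} is the largest number of time-respecting paths of successful packets from source to sink that share no packet.

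In a \emph{linear code} over a field, the source applies a linear precode to the $k$ message packets and obtains intermediate packets indexed by integers. The precode may be the identity, may be random, and may have any rate. Every transmitted packet is a linear combination of intermediate packets, and its coefficients form its \emph{global encoding vector}, or simply its \emph{vector}. An interior node sends vectors in the span of those it has received. A node's choices may depend in any way on shared randomness and on its own history, including timings and headers of unlimited size. They do not depend on the message contents. There is no feedback, so a node does not learn which of its transmissions succeed.

A code has \emph{aperture} $\alpha$ if every transmitted vector is supported on $\alpha$ consecutive integers.\footnote{End-around intervals on $K$ positions are covered at the price of a factor $2$: list the positions in the order $1,K,2,K-1,\dots$.} It is \emph{chunk-confined} if every vector is supported on one part of a fixed partition of the integers into intervals of length at most $\alpha$. Any code that recodes only within chunks (or batches) of size $\alpha$ is chunk-confined, even if its chunks overlap: let the precode give each chunk its own copy of its packets.

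The \emph{packet error rate} is the expected fraction of message packets that the sink cannot determine. A code is \emph{$\lambda$-good} if its packet error rate is at most $\lambda$ under every schedule of capacity at least $(1+\lambda)k$. Let $\alpha^*(l,\lambda)$ be the least $\alpha$ for which $\lambda$-good linear codes of aperture $\alpha$ exist for arbitrarily large $k$. Let $\alpha^*_{\rm c}(l,\lambda)$ be the same quantity for chunk-confined codes. Our goal is to estimate these two numbers.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Auxiliary symbols are local to each section. In Sections~\ref{sec:cc} and~\ref{sec:occ} we fix $n=\lceil(1+\lambda)k\rceil$ disjoint paths of the schedule and call their packets \emph{path packets}. The nodes do not know these paths, and they also combine any other packets they receive.

\section{CC with Small Apertures}\label{sec:cc}
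A CC splits the message into $k/\alpha$ disjoint chunks. At each transmission, a node picks a chunk uniformly and sends a uniform binary combination of the packets it holds for that chunk.

We follow independent packets through a series of queues, a viewpoint taken from \cite{LMKE}. If the queues start in equilibrium, the independent packets form an i.i.d.\ process on every link, and reordering does not affect such a process. We use the discrete form of Burke's theorem \cite{HsuBurke}.

\begin{lemma}\label{lem:burke}
Let $0<a<\beta<1$ and $r=a(1-\beta)/(\beta(1-a))$. Let $A_1,\dots,A_n$ be i.i.d.\ Bernoulli$(a)$, and let $Q_0$ be independent of them with $\Pr[Q_0\geq x]=r^x$ for integers $x\geq0$. If $Q_{i-1}+A_i=0$, let $B_i=0$; otherwise let $B_i$ be a fresh Bernoulli$(\beta)$ variable. Put $Q_i=Q_{i-1}+A_i-B_i$. Then $B_1,\dots,B_n$ are i.i.d.\ Bernoulli$(a)$.
\end{lemma}

\begin{IEEEproof}
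The probability of a step $(A,B)$ from $x$ to $x'$, times $\Pr[Q_0=x]$, equals the probability of the step $(B,A)$ from $x'$ to $x$, times $\Pr[Q_0=x']$. Multiplying along trajectories shows that $(B_1,\dots,B_n)$ has the law of $(A_n,\dots,A_1)$.
\end{IEEEproof}

\begin{theorem}\label{thm:cc}
Let $0<\lambda,\epsilon<1$, and let $\alpha\geq C(l+\ln(1/\epsilon))/\lambda^2$ divide $k$. Under any schedule of capacity at least $(1+\lambda)k$, a given chunk of a binary CC with aperture $\alpha$ is undecodable with probability at most $\epsilon$.
\end{theorem}

\begin{IEEEproof}
Put $p=\alpha/k$, $\theta=\lambda/8$, $s=\lceil\log_2(1/\theta)\rceil$, $a=(1-2\theta)p$ and $\beta=(1-\theta)p$. Regard each packet of the chunk on link $1$ as a new indeterminate. Give each interior node $v_j$ a further $s+Q^{(j)}$ \emph{dummy} indeterminates, which it treats as packets of the chunk held from the beginning. The $Q^{(j)}$ are independent copies of $Q_0$. Setting the dummies to zero recovers the actual code.

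On each link we mark some path packets of the chunk, so that the marked packets are linearly independent and the $n$ indicators of being marked are i.i.d.\ Bernoulli$(a)$. On link $1$ this is done by thinning. Suppose it is done on link $j$. Number the paths in the order in which they reach $v_j$, let $A_i$ be their indicators, and let $Q_0=Q^{(j)}$. We define the indicators $B_i$ on link $j+1$ in the same order.

Condition on everything upstream, on $Q_0$, and on the outgoing packets and marks of the paths before $i$. The outgoing packet of path $i$ belongs to the chunk with probability $p$. It is then uniform in a space of dimension at least
\[
s+Q_0+A_1+\dots+A_i\ \geq\ s+B_1+\dots+B_{i-1}.
\]
Hence, with probability at least $p(1-2^{-s})\geq\beta$, it belongs to the chunk and lies outside the span of the packets already marked on link $j+1$. If $Q_{i-1}+A_i>0$, thin this event to conditional probability exactly $\beta$ and mark the packet when it occurs. Otherwise do not mark it. Lemma~\ref{lem:burke} completes the induction.

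After the dummies are set to zero, the sink holds at least $X-ls-\sum_jQ^{(j)}$ independent linear forms in the packets of link $1$. Here $X$ is binomial with mean $na\geq(1+\lambda/2)\alpha$, so $X\geq(1+3\lambda/8)\alpha$ except with probability $e^{-c\lambda^2\alpha}$. Since $r\leq a/\beta\leq e^{-\theta}$, we have $\E e^{\theta Q^{(j)}/2}\leq2$, and therefore
\[
\Pr\Big[\sum\nolimits_jQ^{(j)}>\lambda\alpha/8\Big]\leq2^le^{-\lambda^2\alpha/128}.
\]
Also $ls\leq\lambda\alpha/8$. Outside these two events there are at least $(1+\lambda/8)\alpha$ independent forms. Substituting the source's coefficients turns them into independent uniform vectors of $\mathbb{F}_2^\alpha$. These fail to span with probability at most $2^{-\lambda\alpha/8}$. For large $C$ the three probabilities sum to at most $\epsilon$.
\end{IEEEproof}

\section{OCC with Widening Apertures}\label{sec:occ}
Let $0<\lambda\leq1/2$. The \emph{widening OCC} has integer parameters $q\geq3$ and $w$, where $\kappa=qw$ divides $k$. The message is split into disjoint \emph{rings} of $\kappa$ packets. Each ring is split into $q$ \emph{blocks} of $w$ packets, indexed by $\mathbb{Z}_q$. Chunk $x$ of a ring consists of the blocks $x,\dots,x+\rho$, where $\rho=\lceil\lambda q\rceil$.

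For each transmission, the sender draws a \emph{label}, consisting of a ring and an index $x\in\mathbb{Z}_q$, uniformly and independently. The source sends a uniform binary combination of chunk $x$ of that ring. An interior node sends a uniform binary combination of all packets it has received with the same ring and with index $x-1$, $x$ or $x+1$. Supports grow by one block on each side per hop. After the end-around intervals are folded, the aperture is at most
\begin{equation}\label{eq:ap}
2(\rho+2l)w.
\end{equation}

Fix a ring, and let $E_j$ be the set of path packets on link $j$ that are labelled with it. Its size is binomial with mean $\mu=n\kappa/k\in[(1+\lambda)\kappa,2\kappa]$. For $1\leq j<l$, order the paths by their arrival at $v_j$. Join $e\in E_j$ to $e'\in E_{j+1}$ if their indices differ by at most $1$ modulo $q$ and the path of $e$ is no later than that of $e'$. In that case $e$ enters $e'$ with a uniform coefficient. Let $\Gamma_j(A)$ be the neighbourhood of $A\subseteq E_j$, and let $\Delta_j$ be the number of packets of $E_j$ left out by a maximum matching. Then $|\Gamma_j(A)|\geq|A|-\Delta_j$. For a set $S$ of blocks, let $R(S)$ count the packets of $E_1$ whose chunk meets $S$.

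\begin{lemma}\label{lem:union}
Given all labels, the ring is undecodable with probability at most
\[
\Big(\sum_{S\neq\emptyset}2^{w|S|-R(S)}\Big)\prod_{j=1}^{l-1}2^{\Delta_j}\Big(1+\frac{|E_j|}{q}\Big)^q .
\]
\end{lemma}

\begin{IEEEproof}
For $u\in\mathbb{F}_2^\kappa$, let $y_j(u)\in\mathbb{F}_2^{E_j}$ list the inner products of $u$ with the vectors of the packets in $E_j$. If the ring is undecodable, then $y_l(u)=0$ for some $u\neq0$.

Fix $u$, and let $S$ be the set of blocks on which it is nonzero. Any given value of $y_1(u)$ has probability at most $2^{-R(S)}$. Given all coefficients on links $1,\dots,j$, the entries of $y_{j+1}(u)$ are independent, and those in $\Gamma_j(\operatorname{supp}y_j(u))$ are uniform. This holds whatever other packets $v_j$ has received. Summing over the intermediate values gives
\[
\Pr[y_l(u)=0]\leq2^{-R(S)}\prod_{j=1}^{l-1}\ \sum_{y\in\mathbb{F}_2^{E_j}}2^{-|\Gamma_j(\operatorname{supp}y)|}.
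\]
Classify $y$ by recording, for each index $x$, its earliest nonzero entry of index $x$, if any. By the AM--GM inequality there are at most $(1+|E_j|/q)^q$ classes. For a class, let $A$ consist of the recorded packets and all later packets of the same indices. The class has at most $2^{|A|}$ members, and each satisfies $\Gamma_j(\operatorname{supp}y)=\Gamma_j(A)$. It therefore contributes at most $2^{\Delta_j}$. Finally, at most $2^{w|S|}$ vectors $u$ have a given $S$.
\end{IEEEproof}

To bound $\Delta_j$ we view index and time as the two coordinates of a square. We use the following consequence of the minimax grid matching theorem \cite{LS}. If $\nu\geq4$ is a perfect square, then with probability $1-O(1/\nu)$, a sample of $\nu$ independent uniform points in the unit square can be matched bijectively to the cell centres of the $\sqrt\nu\times\sqrt\nu$ grid, with all matched distances at most $C\nu^{-1/2}\ln^{3/4}\nu$.

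\begin{lemma}\label{lem:match}
There is an absolute constant $C_0\geq1$ such that $w\geq C_0q\ln^{3/2}q$ implies $\E\Delta_j\leq C_0w$.
\end{lemma}

\begin{IEEEproof}
Draw $n$ independent uniform heights in $[0,1]$, and give the $i$th smallest to the $i$th path that reaches $v_j$. Represent a packet of $E_j$ or $E_{j+1}$ with index $x\in\{0,\dots,q-1\}$ by a point at the height of its path, with abscissa uniform in $[x/q,(x+1)/q)$. List the paths in the order in which their heights were drawn, and condition on which of their packets belong to the ring. Each of the two point sets is then an i.i.d.\ uniform sample. We do not need the two to be independent of each other.

Let $X=|E_j|$, $Y=|E_{j+1}|$ and $\nu=\lfloor\sqrt{\min\{X,Y\}}\rfloor^2$. By Chebyshev's inequality, $\nu\geq\kappa/2$ except with probability $O(1/\kappa)$. For large $C_0$, this gives $C\nu^{-1/2}\ln^{3/4}\nu\leq1/(2q)$. So, except with probability $O(1/\kappa)$, the first $\nu$ points of each sample can be matched to the grid within distance $1/(2q)$.

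Pair the point of $E_j$ at each grid position with the point of $E_{j+1}$ at the position $\lceil\sqrt\nu/q\rceil$ rows higher, when that position exists. In each pair, the second point is at least as high as the first, and the abscissas differ by at most $1/q$. Each pair is therefore an edge, and
\[
\Delta_j\leq X-\nu+\sqrt\nu\,\lceil\sqrt\nu/q\rceil\leq|X-Y|+3\sqrt X+X/q .
\]
The right side has mean $O(\sqrt\kappa+w)$. On the exceptional event we use $\Delta_j\leq X$, which contributes $O(\sqrt\kappa)$ by the Cauchy--Schwarz inequality. Since $\sqrt\kappa\leq w$, the lemma follows.
\end{IEEEproof}

\begin{theorem}\label{thm:occ}
Let $0<\lambda\leq1/2$ and $0<\epsilon<1$. Take $q=\lceil16C_0l/\lambda\rceil$ and $w=\lceil C(l\ln^{3/2}(l/\lambda)+\ln(1/\epsilon))/\lambda\rceil$, and let $qw$ divide $k$. The widening OCC has aperture
\[
O\Big(\frac{l^2}{\lambda}\ln^{3/2}\frac{l}{\lambda}+\frac{l}{\lambda}\ln\frac1\epsilon\Big).
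\]
Under any schedule of capacity at least $(1+\lambda)k$, a given ring is undecodable with probability at most $\epsilon$.
\end{theorem}

\begin{IEEEproof}
The aperture follows from \eqref{eq:ap}, since $\rho=O(l)$. Consider three properties of the labels:
\begin{enumerate}
\item $\sum_j\Delta_j\leq\lambda\kappa/8$;
\item $|E_j|\leq3\kappa$ for all $j$;
\item for every arc $J$ of $\mathbb{Z}_q$, including $\mathbb{Z}_q$ itself, at least $\mu|J|/q-\lambda\kappa/2$ packets of $E_1$ have their index in $J$.
\end{enumerate}
By Chernoff bounds, the last two fail with probability at most $(l+q^2)e^{-c\lambda^2\kappa}$.

For the first, Lemma~\ref{lem:match} gives $\E\sum_j\Delta_j\leq\lambda\kappa/16$. Expose the $nl$ labels of the path packets one at a time. Changing a label changes $\sum_j\Delta_j$ by at most $2$, and all labels outside the ring have the same effect. The Doob martingale thus has increments at most $2$ and total conditional variance at most $v=4nl\kappa/k\leq8l\kappa$. By Freedman's inequality \cite{Freedman}, it exceeds its mean by $t$ with probability at most $\exp(-t^2/(2v+4t))$. Taking $t=\lambda\kappa/16$, the first property fails with probability at most $e^{-c\lambda^2\kappa/l}$.

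Assume all three properties. We claim that $R(S)\geq w|S|+\lambda\kappa/2$ for every $S\neq\emptyset$. If every chunk meets $S$, then $R(S)\geq\mu-\lambda\kappa/2\geq\kappa+\lambda\kappa/2$. Otherwise the indices of the chunks meeting $S$ form $r\geq1$ maximal arcs. Each arc has more than $\rho$ elements, and its first $\rho$ elements are not in $S$. Hence $R(S)\geq w(|S|+r\rho)-r\lambda\kappa/2$, and the claim follows from $w\rho\geq\lambda\kappa$.

Lemma~\ref{lem:union} now bounds the conditional failure probability by
\[
2^{\,q-\lambda\kappa/2+\lambda\kappa/8+lq\log_2(1+3w)}\leq2^{-\lambda\kappa/4},
\]
because $1+l\log_2(1+3w)\leq\lambda w/8$ for large $C$. As $\lambda^2\kappa/l\geq\lambda w$, the total failure probability is at most $(q^2+l+2)e^{-c\lambda w}\leq\epsilon$.
\end{IEEEproof}

In both Theorems~\ref{thm:cc} and~\ref{thm:occ}, the packet error rate is at most $\epsilon$. The probability of not recovering the whole message is at most $\epsilon$ times the number of chunks or rings.

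\section{Arbitrary Linear Codes with Small Apertures}\label{sec:conv}
We now prove the lower bounds. Fix $l$, $\lambda$ and $\alpha$, put $\delta=3\lambda$, and consider a $\lambda$-good code of aperture $\alpha$ with $k$ sufficiently large. Let $U_j$ be the span of the vectors that $v_j$ has received so far. At all times $U_1\supseteq U_2\supseteq\dots\supseteq U_l$.

\subsection{Spans and Random Schedules}
The \emph{start} and the \emph{end} of a nonzero vector are the least and the greatest element of its support. For a finite-dimensional space $V$, let $\St(V)$ and $\En(V)$ be the sets of starts and ends of its nonzero vectors. Each has $\dim V$ elements. Define
\[
L(V)=\sum_{x\in\En(V)}x-\sum_{x\in\St(V)}x .
\]
This is essentially the total span length of a minimal-span basis, a notion from trellis theory \cite{KS}. Call $V$ \emph{banded} if it is spanned by vectors of aperture $\alpha$. Write $V[I]$ for the subspace of vectors supported in an interval $I$.

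\begin{lemma}\label{lem:span}
\begin{enumerate}
\item[(a)] Let $v\notin V$ have aperture $\alpha$ and start $x$. Adding $v$ to $V$ creates one new start $x+d$, with $d\geq0$, and increases $L$ by at most $\alpha-d$. We call $d$ the \emph{displacement} of $v$. If $v$ and a spanning set of $V$ come from a chunk-confined code, then $d<\alpha$.
\item[(b)] We have $L(V)\geq0$. If $V\subseteq V'$ and $V'$ is banded, then $L(V')\leq L(V)+\alpha(\dim V'-\dim V)$.
\item[(c)] If $V$ is banded and $y\geq\alpha$, then $\int_{\mathbb{R}}\dim V[x,x+y]\,dx=y\dim V-L(V)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The greatest start of an element of the coset $v+V$ is at least $x$. It is not in $\St(V)$, since otherwise it could be cancelled, so it is the new start. Symmetrically, the new end is less than $x+\alpha$. In the chunk-confined case, $V$ is a direct sum over chunks, so every element of $v+V$ is nonzero on the chunk of $v$.

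(b) The number of ends that are at most $x$ is $\dim V[(-\infty,x]]$, and this subspace has equally many starts, all at most $x$. Hence $L(V)\geq0$. The second claim follows from (a).

(c) Each spanning vector is supported in $(-\infty,x+y]$ or in $[x,\infty)$. The dimension formula for a sum of subspaces gives
\[
\dim V[x,x+y]=|\{e\in\En(V):e\leq x+y\}|-|\{s\in\St(V):s<x\}|.
\]
Now integrate.
\end{IEEEproof}

We test the code on random schedules made of consecutive \emph{stages}, whose number does not depend on $k$. In a stage only one link is active, and its sender transmits $k^2$ times. The stage has a \emph{mean} $t\leq k$. A Poisson$(t)$ number of the transmissions are drawn uniformly with replacement and arrive at once, and the others are erased. A repeated draw is counted as an arrival that brings nothing new. The expected number of repeats in a stage is less than $1$. The mean may depend on independent coins attached to the active link and to earlier links.

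The \emph{offer} $P$ of a stage is the empirical distribution of its $k^2$ vectors. Since there is no feedback, all offers on link $j$ are determined by the randomness of the code and the schedule on links $1,\dots,j-1$. Given these and the coins, the vectors received in the stages of link $j$ form independent Poisson processes with intensities $tP$. The \emph{nominal flow} to a node is the maximum flow to it when each stage has capacity equal to its mean.

Partition the integers into \emph{cells} of $B\geq\alpha$ consecutive integers, and write $P(I)$ for the $P$-probability that a vector is nonzero and starts in the cell $I$. Call $I$ \emph{light} for the stage if $P(I)\leq8B/k$. Part (b) below says that a good code has to spread its offers, because any one stage might have to carry half of the message.

\begin{lemma}\label{lem:good}
\begin{enumerate}
\item[(a)] Let $f\leq k$. If the nominal flow to $v_j$ by the end of a stage is always at least $f$, then $\E\dim U_j\geq f-\delta k$ at that time.
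\item[(b)] Let $j\geq2$. If the nominal flow to $v_{j-1}$ before a stage on link $j$ is always at least $k/2$, then the offer of that stage satisfies $\E\sum_{I\ \rm light}P(I)\geq1-4\delta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Fix a realization of the schedule, cut off after the stage, and let $f'$ be its capacity to $v_j$. Let $n=\lceil(1+\lambda)k\rceil$. Append $(n-f')^+$ successful packets on each of the links $1,\dots,j$ in turn, and then $n$ on each later link in turn. The resulting schedule has capacity at least $n$. The sink determines at most $\dim U_l$ message packets, so its final expected dimension is at least $(1-\lambda)k$. Hence, before the appended packets,
\[
\E\dim U_j\geq(1-\lambda)k-(n-f')^+\geq\min\{f',k\}-2\lambda k-1 .
\]
By the max-flow min-cut theorem, $f-f'$ is at most the sum over stages of the absolute difference between the mean and the number of successful packets. This sum has expectation $O(\sqrt k)$. Average over the schedule.

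(b) Change the mean of this stage to $k/2$, and the means of the earlier stages on link $j$ to $0$. The law of $P$ is unchanged. Let $\pi=\sum_{I\ \rm light}P(I)$. The vectors starting in a cell $I$ span at most $2B$ dimensions, which is less than $P(I)k/4$ if $I$ is not light. So $\E[\dim U_j\mid P]\leq\pi k/2+(1-\pi)k/4$. By (a), the expectation of the right side is at least $k/2-\delta k$.
\end{IEEEproof}

Both schedules below use links $1,\dots,l'$ for some $l'\leq l$, and consist of an even number $S$ of \emph{slots}. Put $N=k/S$. In each slot, the means on each of these links add up to $N$, and the slot by itself carries nominal flow $N$ to $v_{l'}$. Call slot $i$ \emph{late} if $i>S/2$. Lemma~\ref{lem:good}(b) applies to every stage on a link $j\geq2$ in a late slot.

Let $U_j^i$ be $U_j$ at the end of slot $i$, and let $r_j^i=\E\dim U_j^i$. Define the \emph{backlog} and the \emph{waste} by
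\[
b_j^i=r_{j-1}^{i-1}-r_j^{i-1},\qquad w_j^i=N-(r_j^i-r_j^{i-1}).
\]
Both are nonnegative. The waste is the expected number of arrivals at $v_j$ in slot $i$ that do not enlarge $U_j$. Lemma~\ref{lem:good}(a) gives $iN-\delta k\leq r_j^i\leq iN$, so
\begin{equation}\label{eq:budget}
\sum_{j=2}^{l'}b_j^i\leq\delta k\quad\text{for each }i,\qquad\sum_{i=1}^Sw_j^i\leq\delta k\quad\text{for each }j.
\end{equation}

\subsection{The Dependence on the Network Length}
Erasures leave too many packets in some cells and too few in others. A link that wastes little has to move the surplus to other cells, which means that some vectors have large displacement. If the receiver is stopped just before it gets these vectors, then by Lemma~\ref{lem:span}(a) its space has a larger $L$ than the sender's. The aperture limits $L$, so consecutive links must share one budget for this growth. The next lemma measures the effect of the fluctuations.

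\begin{lemma}\label{lem:poisson}
Let $X$ be Poisson with mean $\mu>0$. Let $\varphi\geq0$ satisfy $0\leq\varphi(x)-\varphi(x+1)\leq1$ for all integers $x\geq0$. Then
\[
\E[\varphi(X)-\varphi(X+1)]\leq0.1+10\,\E\varphi(X)/\sqrt\mu .
\]
\end{lemma}

\begin{IEEEproof}
Let $g(x)=\varphi(x)-\varphi(x+1)$, so that $\E\varphi(X)\geq\sum_xg(x)\Pr[X\leq x]$. The values $x$ with $\Pr[X\leq x]<0.1$ contribute at most $0.1$ to $\E g(X)$. All others satisfy $\Pr[X=x]\leq1/\sqrt\mu\leq10\Pr[X\leq x]/\sqrt\mu$.
\end{IEEEproof}

\begin{theorem}\label{thm:length}
For $l\geq2$ and $0<\lambda\leq1/2400$,
\[
\alpha^*(l,\lambda)\geq c\,\frac{l}{\lambda}\min\Big\{l,\frac1\lambda\Big\}
\qquad\text{and}\qquad
\alpha^*_{\rm c}(l,\lambda)\geq c\,\frac{l}{\lambda^2}.
\]
\end{theorem}

\begin{IEEEproof}
Let $m_0=\lfloor1/(2400\lambda)\rfloor$. For a general code take $h=m=\min\{l-1,m_0\}$. For a chunk-confined code take $h=1$ and $m=m_0$. Put $D=200\delta k/l$. Since $k/(4mD)\geq l\geq2$, there is an even $S$ with
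\[
S\geq l,\qquad2mD\leq N\leq4mD .
\]
Use cells of length $B=40\alpha$. We derive a contradiction from
\begin{equation}\label{eq:assume}
B\leq10^{-6}\,kN/D^2 .
\end{equation}
This proves both bounds, because $kN/D^2\geq2mk/D=ml/(300\lambda)$.

\emph{The schedule.} Let $l'=1+h\lfloor(l-1)/h\rfloor$, so that $l'-1\geq l/4$. Divide the links $2,\dots,l'$ into \emph{groups} of $h$ consecutive links. Each slot begins with a stage of mean $N$ on link $1$ and then treats the groups in order. For the group $a+1,\dots,a+h$, draw fresh fair coins $\xi_j\in\{0,1\}$ and define, for this group and slot,
\[
t_a=N,\qquad t_j=t_{j-1}-\xi_jD\quad(a<j\leq a+h).
\]
In a \emph{first pass}, its links have stages of means $t_j$, in order. In a \emph{second pass}, they have stages of means $N-t_j$, in order. Note that $t_{j-1}-D\geq N/2$. The group carries nominal flow $N$: the flow element $x\in(0,N]$ uses the first pass on link $j$ exactly when $x\leq t_j$, which respects time because $t_j$ is nonincreasing.

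Fix a late slot $i$ and a group. Put $W=U_a^{i-1}$ and $V_a=U_a^i$. For $a<j\leq a+h$, let $V_j$ be the span of $W$ and the vectors received on link $j$ in the first pass. Since $U_j^{i-1}\subseteq W$, these banded spaces satisfy
\[
V_a\supseteq V_{a+1}\supseteq\dots\supseteq V_{a+h}\supseteq W .
\]
Generate the first pass on link $j$ from a unit-rate Poisson stream of $P$-distributed vectors, independent of $\xi_j$ and stopped at time $t_j$. Let $V(s)$ be the span of $W$ and the stream up to time $s$. Then $V_j$ equals $V^+=V(t_{j-1})$ or $V^-=V(t_{j-1}-D)$, each with probability $1/2$. Put $z^\pm=\dim V_{j-1}-\dim V^\pm$. Call the vectors of the stream between these two times \emph{extra}. Their expected number is $D$.

We write $\langle\cdot\rangle$ for the expectation averaged over late slots $i$ and links $2\leq j\leq l'$. By \eqref{eq:budget}, $\langle b_j^i\rangle\leq4\delta k/l=0.02D$. Also, for each $j$, the average of $w_j^i$ over late slots is at most $2\delta k/S\leq0.01D$.

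\emph{Step 1: most extra vectors enlarge $V(s)$.} The sender's space during the stage has expected dimension at most $r_{j-1}^{i-1}+\E t_{j-1}$. Consider its subspace spanned by $U_j^{i-1}$ and the stream up to time $t_{j-1}$. When $\xi_j=0$, every vector of the stream that fails to enlarge this subspace is a wasted arrival. Since $\xi_j$ is an independent fair coin, the subspace has expected dimension at least $r_j^{i-1}+\E t_{j-1}-2w_j^i$. Adding $W$ to the two spaces gives $V_{j-1}$ and $V^+$, and does not increase the codimension. So $\E z^+\leq b_j^i+2w_j^i$, and
\begin{equation}\label{eq:z}
\langle z^+\rangle\leq0.04D,\qquad\langle z^-\rangle\leq1.04D .
\end{equation}
Next, summing over the links of the group,
\[
\sum_j\tfrac12\E[z^++z^-]=\E[\dim V_a-\dim V_{a+h}]\geq(N-w_a^i)-\E t_{a+h}=hD/2-w_a^i .
\]
Thus $\langle z^++z^-\rangle\geq0.98D$, and \eqref{eq:z} gives $\langle z^--z^+\rangle\geq0.9D$. The difference $z^--z^+$ is the number of extra vectors that enlarge $V(s)$.

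\emph{Step 2: many of them have large displacement.} Condition on everything before the stage. Fix $s\in[t_{j-1}-D,t_{j-1}]$ and a light cell $I$ with $P(I)>0$, and let $I'$ be the union of $I$ and the next cell. Let
\[
Z_I=\big|(\St(V_{j-1})\setminus\St(V(s)))\cap I'\big|,
\]
so that $\sum_IZ_I\leq2z^-$. Let $\varphi(x)$ be the expectation of $Z_I$ given that exactly $x$ vectors of the stream up to time $s$ start in $I$. Their number $X$ is Poisson with mean $sP(I)$. Adding one more vector lowers $Z_I$ by $0$ or $1$. A vector that starts in $I$ and enlarges $V(s)$ with displacement less than $B$ lowers it by $1$. Such vectors therefore arrive at time $s$ at a rate of at most $P(I)\,\E[\varphi(X)-\varphi(X+1)]$.

Apply Lemma~\ref{lem:poisson}, use $P(I)/s\leq16B/(kN)$, and sum over light cells. The total rate is at most
\[
0.1+10\sum_{I\ \rm light}\E Z_I\sqrt{P(I)/s}\ \leq\ 0.1+80\,\E z^-\sqrt{B/(kN)} .
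\]
By \eqref{eq:assume} and \eqref{eq:z}, the average of the right side is at most $0.2$. So on average at most $0.2D$ extra vectors start in a light cell and enlarge $V(s)$ with displacement less than $B$. By Lemma~\ref{lem:good}(b), on average at most $4\delta D\leq0.2D$ extra vectors do not start in a light cell. With Step~1, we conclude that on average at least $D/2$ extra vectors enlarge $V(s)$ with displacement at least $B$.

For a chunk-confined code this already contradicts Lemma~\ref{lem:span}(a).

\emph{Step 3: the total span grows too fast.} Now $h=m$. Build $V_{j-1}$ from $V^-$ by adding the extra vectors in order, and then further vectors of aperture $\alpha$. Exactly $z^-$ additions enlarge the space. By Lemma~\ref{lem:span}(a), $L(V^-)-L(V_{j-1})$ is at least the sum of their displacements minus $\alpha z^-$. By Lemma~\ref{lem:span}(b), $L(V^+)-L(V_{j-1})\geq-\alpha z^+$. Averaging over the coin,
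\begin{equation}\label{eq:growth}
\langle L(V_j)-L(V_{j-1})\rangle\geq\tfrac12\cdot B\cdot\tfrac D2-\tfrac\alpha2\langle z^++z^-\rangle>9\alpha D .
\end{equation}
On the other hand, within one group and slot the expected increments add up to
\[
\E[L(V_{a+h})-L(V_a)]\leq\alpha N+\E L(U_a^{i-1})-\E L(U_a^i),
\]
by Lemma~\ref{lem:span}(b) applied to $W\subseteq V_{a+h}$. The sum of these bounds over late slots is at most $\alpha k/2+\E L(U_a^{S/2})\leq\alpha k$. Dividing by $hS/2$ shows that the left side of \eqref{eq:growth} is at most $2\alpha N/h\leq8\alpha D$, a contradiction.
\end{IEEEproof}

\subsection{The Logarithmic Factor}
We next show that the loss in the matching of Lemma~\ref{lem:match} has a counterpart for every code. A \emph{lower set} in a rectangle is a set closed under moving left and down within the rectangle.

\begin{lemma}\label{lem:shor}
There is $\nu_0\geq3$ such that, for $\nu\geq\nu_0$, a Poisson process $\Pi$ of intensity $\nu$ on the unit square satisfies
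\[
\E\max_{A\ \rm lower}\big(|\Pi\cap A|/\nu-\operatorname{area}(A)\big)\geq c\,\nu^{-1/2}\ln^{3/4}\nu .
\]
\end{lemma}

\begin{IEEEproof}
This is a form of Shor's lower bound for up-right matching \cite{Shor}; see also \cite{RT}. Take two independent uniform samples $\Pi_1,\Pi_2$ of $n$ points, and match as many points of $\Pi_1$ as possible to points of $\Pi_2$ above them and to their right. That bound says that $\Omega(\sqrt n\ln^{3/4}n)$ points remain unmatched in expectation. By Hall's theorem, the number of unmatched points of $\Pi_2$ is the maximum over lower sets $A$ of
\[
|\Pi_2\cap A|-|\Pi_1\cap A|=\big(|\Pi_2\cap A|-n\operatorname{area}(A)\big)+\big(|\Pi_1\cap A^c|-n\operatorname{area}(A^c)\big).
\]
The maxima of the two terms have the same law, by a half-turn of the square. So each has expectation $\Omega(\sqrt n\ln^{3/4}n)$. Passing from $n=\lfloor\nu\rfloor$ points to a Poisson number changes this by $O(\sqrt\nu)$.
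\end{IEEEproof}

\begin{theorem}\label{thm:log}
There is an absolute constant $\lambda_0>0$ such that, for $l\geq2$ and $0<\lambda\leq\lambda_0$,
\[
\alpha^*(l,\lambda)\geq c\,\frac{l}{\lambda}\ln^{3/2}\frac1\lambda .
\]
\end{theorem}

\begin{IEEEproof}
A code of one aperture also has every larger aperture, so we may take $\alpha=\max\{\alpha^*,\lceil\nu_0l/\delta\rceil\}$. It suffices to prove the bound for this $\alpha$, since for small $\lambda$ the bound exceeds the second term.

Take $l'=l$ and $S=2l$. Each slot has $u=\lceil1/\delta\rceil$ \emph{rounds}, so there are $T=Su$ rounds in all. In a round, the links $1,\dots,l$ have one stage each, in order, of mean $k/T$. By \eqref{eq:budget}, some link $j\geq2$ satisfies
\begin{equation}\label{eq:link}
\sum_{i\ \rm late}(b_j^i+w_j^i)\leq\frac{l\,\delta k}{l-1}+\delta k\leq3\delta k .
\end{equation}
Let $U(t)$ be the space of its sender at the end of round $t$. It contains all vectors sent on link $j$ in that round. Let $\mathcal F$ denote the randomness of the code together with the schedule on the links before $j$. It determines all the $U(t)$ and all offers on link $j$.

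\emph{A homogeneous point process.} Use cells of length $B=\alpha$, viewed as half-open real intervals. If a vector received on link $j$ in a round $t>T/2$ starts in a light cell $I$, represent it by a \emph{genuine} point, uniform in $I\times(t-1,t]$. Given $\mathcal F$, the genuine points form a Poisson process of density at most $8/T$. Add conditionally independent artificial points to get a Poisson process $\Pi$ of density exactly $8/T$ on $\mathbb{R}\times(T/2,T]$. Then $\Pi$ is independent of $\mathcal F$.

Cut the strip of each late slot into boxes of width $Y=\alpha/\delta$, with an independent uniform horizontal shift. A box contains on average
\[
\nu=8uY/T=4\alpha/(l\delta)\geq\nu_0/\delta^2
\]
points. In each box choose a lower set attaining the maximum in Lemma~\ref{lem:shor}, by a fixed rule applied to the points of that box. Let $p_1\nu$ be the expected number of points in the chosen set, and let $p_0$ be the expected fraction of the box that it covers. Then
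\begin{equation}\label{eq:disc}
p_1-p_0\geq c\,\nu^{-1/2}\ln^{3/4}\nu .
\end{equation}
Let $H$ be the total number of genuine points in the chosen sets. We estimate $\E H$ in two ways.

\emph{Counting points.} Let $\psi$ be the probability that a point inserted into $\Pi$ at a given location lies in the set then chosen for its box. Because of the random shift, $\psi$ depends only on the height of the location. We use the Mecke equation \cite[Theorem~4.1]{LP}: a Poisson process $\Pi$ with intensity $\Lambda$ satisfies $\E\sum_{z\in\Pi}f(z,\Pi)=\int\E f(z,\Pi\cup\{z\})\,\Lambda(dz)$ for $f\geq0$. Applied to $\Pi$, it shows that the average of $\psi$ over heights is $p_1$. Applied to the genuine points given $\mathcal F$, it shows that $\E[H\mid\mathcal F]$ is the integral of $\psi$ against their intensity. By Lemma~\ref{lem:good}(b), this intensity has expected mass at least $(1-4\delta)k/T$ per unit height. Hence
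\begin{equation}\label{eq:Hlow}
\E H\geq(1-4\delta)p_1k/2\geq(p_1-4\delta)k/2 .
\end{equation}

\emph{Counting dimensions.} Consider a late slot $i$ with rounds $t_0+1,\dots,t_0+u$, and one of its boxes, with left edge $x$. Let $g_t$ be the supremum of the widths of the chosen set at heights in $(t-1,t]$. Then $g_t$ is nonincreasing and $\E\sum_tg_t\leq p_0uY+Y$. A genuine point of round $t$ in the chosen set represents a vector of $U(t)[I_t]$, where $I_t=[x-\alpha,x+g_t+2\alpha]$. The intervals $I_t$ are nested and decreasing. So, modulo $U(t_0)$, the vectors represented in this set span a space of dimension at most
\begin{equation}\label{eq:dim}
\sum_{t=t_0+1}^{t_0+u}\big(\dim U(t)[I_t]-\dim U(t-1)[I_t]\big).
\end{equation}

The law of $g_t$ is the same for all boxes and does not depend on $\mathcal F$ or on the shift. Sum the $t$th term of \eqref{eq:dim} over the boxes of the slot, and take expectations. By Lemma~\ref{lem:span}(c), the result is
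\[
\frac1Y\Big((\E g_t+3\alpha)\,\E[\dim U(t)-\dim U(t-1)]-\E[L(U(t))-L(U(t-1))]\Big).
\]
Each expected increment of the dimension is at most $k/T$. Over all $t>T/2$, the terms with $L$ telescope and contribute at most $\E L(U(T/2))/Y\leq\alpha k/(2Y)$. The expected sum of \eqref{eq:dim} over all boxes and late slots is therefore at most
\[
\frac k2\Big(p_0+\frac1u+\frac{4\alpha}{Y}\Big)\leq\frac k2(p_0+5\delta).
\]

The arrivals in slot $i$ that are not wasted are independent modulo $U_j^{i-1}$. This space has expected codimension $b_j^i$ in $U(t_0)$. So in expectation, the contribution of slot $i$ to $H$ exceeds the sum of \eqref{eq:dim} over its boxes by at most $b_j^i+w_j^i$. By \eqref{eq:link},
\begin{equation}\label{eq:Hup}
\E H\leq(p_0+11\delta)k/2 .
\end{equation}

Together, \eqref{eq:Hlow} and \eqref{eq:Hup} give $p_1-p_0\leq15\delta$. Since $\ln\nu\geq\ln(1/\delta)$, \eqref{eq:disc} implies $\nu\geq c\,\delta^{-2}\ln^{3/2}(1/\delta)$. The theorem follows from $\alpha=l\delta\nu/4$.
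\end{IEEEproof}

\section{Comparison Results}
Take $\epsilon=\lambda$ in Theorems~\ref{thm:cc} and~\ref{thm:occ}, and combine them with Theorems~\ref{thm:length} and~\ref{thm:log}. For the upper bound on $\alpha^*$, use the widening OCC when $l\leq1/\lambda$, so that $\ln(l/\lambda)\leq2\ln(1/\lambda)$, and use CC when $l\geq1/\lambda$.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\lambda_0>0$ such that the following hold for all $l\geq2$ and $0<\lambda\leq\lambda_0$.
\begin{enumerate}
\item[(a)] If $l\leq1/\lambda$, then
\[
c\,\frac l\lambda\Big(l+\ln^{3/2}\frac1\lambda\Big)\leq\alpha^*(l,\lambda)\leq C\,\frac{l^2}{\lambda}\ln^{3/2}\frac1\lambda .
\]
In particular, for every fixed $l$, $\alpha^*(l,\lambda)=\Theta(\lambda^{-1}\ln^{3/2}(1/\lambda))$ as $\lambda\to0$.
\item[(b)] If $l\geq1/\lambda$, then $c\,l/\lambda^2\leq\alpha^*(l,\lambda)\leq\alpha^*_{\rm c}(l,\lambda)\leq C\,l/\lambda^2$.
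\item[(c)] For all $l$, $c\,l/\lambda^2\leq\alpha^*_{\rm c}(l,\lambda)\leq C(l+\ln(1/\lambda))/\lambda^2$.
\end{enumerate}
\end{theorem}

The value of overlap is thus governed by the product $l\lambda$. Up to a power of $\ln(1/\lambda)$, the best linear code has a smaller aperture than the best chunk-confined code by the factor $\max\{1,1/(l\lambda)\}$. On a line of fixed length, this takes the aperture from at least $\lambda^{-2}$ to nearly $\lambda^{-1}$ in order of magnitude. The saving requires interior nodes to recode across chunks, and no choice of overlap at the source alone obtains it. Once $l\geq1/\lambda$, disjoint chunks are within a constant factor of optimal.

The lower bounds use schedules in which most transmissions are erased, so they need not hold for codes designed for a restricted class of schedules. They bound the aperture, and do not bound the operation count of codes that are not banded. We have not optimized the constants, and we make no claim about performance at small parameter values. When $l$ grows but stays well below $1/\lambda$, the two bounds in Theorem~\ref{thm:main}(a) differ by a factor of order $\min\{l,\ln^{3/2}(1/\lambda)\}$, and closing this gap remains open.

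\end{document}
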